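# Size-Independent Condition Number Bounds for Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable causal effect can usually be written in many equivalent ways as a rational function of the observed distribution. Gordon, Kumar, Schulman and Srivastava proved that the expression returned by the **ID** algorithm has condition number at most $n\cdot\exp(O(c\log c))$ on graphs with $n$ observed vertices and confounded components of size at most $c$. They also asked how one should choose among equivalent expressions.

We show that a suitable choice removes the dependence on $n$. For every identifiable effect we construct an expression whose condition number, at every strictly positive distribution in the model, is at most $c\,6^{c+1}\min\{n,\alpha^{-m}\}$. Here $m$ bounds the number of outside parents of a confounded component, and $\alpha$ is an overlap parameter of the distribution. For fixed $c$, no expression can improve this bound by more than a constant factor in the worst case. The output of the **ID** algorithm, in contrast, can have condition number $\Omega(n)$ when $c=m=1$ and $\alpha=1/2$. Finally, we characterize the smallest condition number available at a given distribution, and prove that a single expression comes within any factor $1+\eta$ of it at all strictly positive distributions in the model.

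## 1 INTRODUCTION

A causal DAG [Pearl, 1995] records which parts of a system may directly influence which others. Some of these parts may be hidden, and the basic question is whether the effect of an intervention is determined by the distribution of the remaining ones. The **ID** algorithm answers this question [Tian, 2002, Shpitser and Pearl, 2006, Huang and Valtorta, 2008]. When the answer is yes, it returns a formula for the effect in terms of the observed probabilities.

These probabilities are never known exactly. The *condition number* of a formula is the factor by which it can magnify small relative errors in its input. Schulman and Srivastava [2016] brought this notion to causal identification. They gave an instance on $n$ observed vertices with condition number $\Omega(\exp(n^{0.49}))$, and proved an $O(n)$ bound for a special class of instances. Gordon et al. [2021, Theorem 4] proved the general bound $n\cdot\exp(O(c\log c))$, where $c$ is the size of the largest C-component. They also gave an exact formula for the condition number of a given expression, observed that equivalent expressions can have very different condition numbers, and asked for a notion of a best expression.

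Both upper bounds grow linearly with the size of the graph, even for sparse graphs with no hidden variables. This seems natural, since the effect may be a product of $\Omega(n)$ conditional probabilities, each carrying its own error. But these errors all come from one perturbed joint distribution. We will see that if they accumulate, then the input must violate the constraints of the graph, and that the violation can be used to cancel them.

**Our Contribution** Our main result, Theorem 3, replaces $n\cdot\exp(O(c\log c))$ by $\min\{n,\alpha^{-m}\}\cdot\exp(O(c))$, for an explicit expression equivalent to the output of the **ID** algorithm. Under bounded in-degree, bounded C-components and overlap, the condition number is therefore bounded by a constant. This holds however many variables are observed, intervened upon or queried. Theorem 4 shows that the joint dependence on $n$, $m$ and $\alpha$ is optimal among all expressions, and Proposition 5 shows that the change of expression is necessary. Theorem 6 gives the corresponding bound for perturbations of any size. Theorem 7 extends the exact formula of Gordon et al. from a given expression to the best one, and shows that one expression is nearly best everywhere.

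**Related Work** The closest results are those of Schulman and Srivastava [2016] and Gordon et al. [2021]. We know of no earlier size-independent bound for general identifiable effects. Bhattacharyya et al. [2021] track multiplicative errors through the **ID** recursion in order to learn interventional distributions in total variation distance. Sankararaman et al. [2020] study condition numbers in linear structural equation models, and Bellot [2026] studies other forms of instability in causal estimation. Sensitivity analysis of Bayesian networks [Chan and Darwiche, 2004] passes from changes in local tables to changes in global quantities. Our main lemma goes in the opposite direction.

Several of our ingredients come from elsewhere. Correcting an estimator by a term that vanishes on the model is standard in semiparametric statistics, where the aim is to reduce variance [Bhattacharya et al., 2022, Phung and Shpitser, 2026, Nabi et al., 2026]. The dual-norm description of worst-case bias, which underlies the first part of Theorem 7, is familiar from work on local misspecification [Armstrong and Kolesár, 2021]. Lemma 8 is an analogue of the Riesz product argument of Sidon [1927], and its proof uses the splitting of a Markov kernel due to Athreya and Ney [1978] and Nummelin [1978]. Bounded martingale differences do not satisfy a Sidon inequality in general [Pisier, 2017], so the graph structure is essential in that lemma.

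**Notation and Terminology for Graphical Models** A causal graph $G$ is a DAG with observed vertices $V=\{1,\dots,n\}$, numbered in topological order, and latent vertices that have no parents. The variable $V_i$ takes values in a finite set $\Omega_i$ with at least two elements. We put $\Omega_S=\prod_{i\in S}\Omega_i$ and $\Omega=\Omega_V$. The ranges of the latent variables are unrestricted. We write $\Delta^\circ$ for the set of strictly positive distributions on $\Omega$, and $\mathcal M\subseteq\Delta^\circ$ for those that are observed distributions of models on $G$.

For $B\subseteq V$, the graph $G[B]$ is induced by $B$ and the latent vertices. Its *C-components* are the connected components of $B$ under the relation of having a common latent parent. The letter $C$ always denotes a C-component of $G$ itself. Let $W_C$ be the set of observed vertices outside $C$ with a child in $C$, and let $W=\bigcup_C W_C$. Throughout,

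$$|C|\le c\quad\text{and}\quad |W_C|\le m\qquad\text{for every }C.$$

If each vertex has at most $d$ observed parents, one can take $m=cd$.

A *query* consists of disjoint sets $X,Y\subseteq V$ with $Y\ne\varnothing$, together with values $\mathbf x,\mathbf y$. We always assume that the query is identifiable, and write

$$\Psi(P)=P(Y=\mathbf y\mid \mathbf{do}(X=\mathbf x)),\qquad P\in\mathcal M .$$

An ***ID** expression* is a quotient of real polynomials on $\mathbb R^\Omega$ that is defined, and equal to $\Psi$, at every point of $\mathcal M$.

### 1.1 DESCRIPTION OF RESULTS

We use the differential form of the condition number. By Lemma 9 of Gordon et al. [2021], it agrees with the usual definition as a limiting ratio of relative errors.

**Definition 1 (Condition number).** For $P\in\Delta^\circ$ and $a\in\mathbb R^\Omega$ with $\mathbb E_P[a]=0$, let $\partial_a$ denote the derivative at $\varepsilon=0$ along the distributions $P_\varepsilon(z)=P(z)(1+\varepsilon a(z))$. If $f$ is positive and differentiable at $P$, its *condition number at $P$* is

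$$\kappa(f,P)=\max\{\,|\partial_a\log f| \;:\; \mathbb E_P[a]=0,\ \|a\|_\infty\le 1\}.$$

**Definition 2 (Overlap).** For $P\in\mathcal M$, the *overlap* $\alpha(P)$ is the smallest of $1/2$ and the numbers

$$P(V_j=v_j\mid V_1=z_1,\dots,V_{j-1}=z_{j-1}),$$

where $j\in W$, $z\in\Omega$, and $v\in\Omega$ satisfies $v_X=\mathbf x$ and $v_Y=\mathbf y$.

For a vertex in $X\cup Y$, only the queried value enters this definition. If every mechanism of the model produces every value with probability at least $\alpha$, then $\alpha(P)\ge\alpha$.

**Theorem 3.** *For every causal graph and every identifiable query, there is an explicit **ID** expression $f$, defined and positive on all of $\Delta^\circ$, such that*

$$\kappa(f,P)\le c\,6^{c+1}\cdot\min\{n,\ \alpha(P)^{-m}\}\qquad\text{for every }P\in\mathcal M .$$

The expression is given in eq. (7), and does not require knowledge of $\alpha(P)$. It is the usual kind of identification formula, with each summand multiplied by a correction that equals $1$ on the model. The main lemma is proved in Section 2, and the theorem in Section 3. We have not tried to optimize the dependence on $c$. The dependence on the other parameters is optimal.

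**Theorem 4.** *Let $n,m\ge1$ and $0<\alpha\le 1/2$. There are a graph with $n$ ternary observed vertices, no latent vertices and in-degree at most $m$, a query, and a distribution $P\in\mathcal M$ with $\alpha(P)\ge\alpha$, such that every **ID** expression $f$ satisfies*

$$\kappa(f,P)\ge \tfrac1{200}\min\{n,\alpha^{-m}\}.$$

Thus, for each fixed $c$, the worst-case condition number of the best expression is $\Theta(\min\{n,\alpha^{-m}\})$.

The next example shows that the familiar expressions do not achieve this. Let $n\ge4$ be even, and take the path $V_1\to V_2\to\dots\to V_n$ with values $\pm1$. Let $X$ be the odd vertices and $Y$ the even ones, with all queried values $+1$, and let $P$ be uniform. Theorem 3 gives an expression with condition number at most $72$.

**Proposition 5.** *In this example:*

1. *The expression output by the **ID** algorithm has condition number at least $n/8$.*
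2. *Any **ID** expression that is, near $P$, a differentiable function of the marginals on sets of at most $r$ vertices has condition number at least $\sqrt{n/6}\,/\,r$.*

Theorem 4 and Proposition 5 are proved in Section 4.

A condition number describes only infinitesimal errors, so one may ask whether the gain disappears for larger ones. It does not, if we allow an estimator that is not a rational function. Write $\operatorname{dist}(P,R)=\max_z|\log (R(z)/P(z))|$.

**Theorem 6.** *Let $0<\alpha\le1/2$, let $\mathcal M_\alpha=\{P\in\mathcal M:\alpha(P)\ge\alpha\}$, and let $\Lambda=c\,6^{c+1}\min\{n,\alpha^{-m}\}$. There is a function $\widehat\Psi$ on $\Delta^\circ$ such that*

$$|\log\widehat\Psi(R)-\log\Psi(P)|\le\Lambda\cdot\operatorname{dist}(P,R)\qquad\text{for all }P\in\mathcal M_\alpha,\ R\in\Delta^\circ .$$

**The Best Expression for a Given Instance** Theorems 3 and 4 concern the worst case. Our last result concerns individual instances. The equality constraints implied by $G$ cut out a manifold $\mathcal N$ with $\mathcal M\subseteq\mathcal N\subseteq\Delta^\circ$, called the nested Markov model (see Section 5). Let $\Gamma_P\subseteq\mathbb R^\Omega$ be its normal space at $P$.

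**Theorem 7.** *Let $f_0$ be any **ID** expression. For $P\in\mathcal M$, put $\delta=\nabla(\log f_0)(P)$ and*

$$\kappa^*(P)=\min_{\gamma\in\Gamma_P}\ \sum_{z\in\Omega}P(z)\,|\delta_z-\gamma_z| .$$

1. *For each $P\in\mathcal M$, the minimum of $\kappa(f,P)$ over all **ID** expressions $f$ is $\kappa^*(P)$.*
2. *For each $\eta>0$, there is a single **ID** expression $f$ with $\kappa(f,P)\le(1+\eta)\,\kappa^*(P)$ for all $P\in\mathcal M$.*

Restricting $\gamma$ to constant vectors gives the formula of Gordon et al. [2021, Theorem 5 and Corollary 10] for $\kappa(f_0,P)$. Part 2 says that, up to the factor $1+\eta$, there is no trade-off between stability at one distribution and stability at another, even near the boundary of the simplex.

## 2 SUMS OF LOCAL FUNCTIONS

For $i\in C$, put

$$T_i=(C\cup W_C)\cap\{1,\dots,i-1\}.$$

Let $K=(K_i)_{i\in V}$ be a family of probability kernels $K_i(z_i\mid z_{T_i})$. Call a family of functions $s_i:\Omega\to\mathbb R$ *$K$-centered* if each $s_i$ depends only on $(z_{T_i},z_i)$ and

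$$\sum_{z_i}K_i(z_i\mid z_{T_i})\,s_i(z)=0\qquad\text{for all }z_{T_i}.$$

For $v\in\Omega$ and $u\in\Omega_C$, let $v^{C,u}$ be obtained from $v$ by replacing the coordinates in $C$ with $u$.

The following lemma recovers a weighted sum of values of the individual $s_i$ from the single function $\sum_i s_i$, at a cost that does not depend on $n$.

**Lemma 8.** *Fix $v\in\Omega$. Let $0<\rho\le1/2$, and suppose that $K_j(v_j\mid z_{T_j})\ge\rho$ for all $j\in W$ and all $z$. For each $C$, let $\pi_C:\Omega_C\to[0,1]$ have sum at most $1$. Then there is a vector $\nu=\nu(K,\pi,\rho)\in\mathbb R^\Omega$ with*

$$\|\nu\|_1\le 2^{c+2}\rho^{-m}$$

*such that every $K$-centered family satisfies*

$$\Big\langle\nu,\sum_{i\in V}s_i\Big\rangle=\sum_C\sum_{u\in\Omega_C}\pi_C(u)\sum_{i\in C}s_i(v^{C,u}).\tag{1}$$

*The entries of $\nu$ are rational functions of $(K,\pi,\rho)$ whose denominators are products of powers of $\rho$ and $1-\rho$.*

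The idea is easiest to see without latent vertices. Sample the vertices in order, giving each a coin of bias $\rho$ that forces the value $v_i$ when it lands heads. This can be done without changing the kernels, so each $s_i$ has mean zero. Now overrule vertex $i$, setting it to $v_i$, whenever the coins of all its parents are heads. If it has $m$ parents, the mean of $s_i$ becomes exactly $\rho^m s_i(v)$. Any number of vertices can be overruled in the same run without disturbing this calculation.

*Proof.* The *rank* of a vertex is its position in its own C-component, starting from $1$. Fix $t\in\{1,\dots,c\}$ and a symbol $\sigma\in\{\mathrm N,\mathrm A,\mathrm B\}$. We define a random element $Z$ of $\Omega$. First draw the following, all independently.

- For each vertex $i$, draw a coin $\xi_i\in\{0,1\}$ with $\mathbb P[\xi_i=1]=\rho$.
- For each $C$ with $|C|\ge t$, draw a label $\zeta_C\in\Omega_C\cup\{*\}$ with $\mathbb P[\zeta_C=u]=\rho^{m-m_C}\pi_C(u)$ for $u\in\Omega_C$. Here $m_C\le m$ is the number of vertices of $W_C$ that precede the rank-$t$ vertex of $C$. If $|C|<t$, put $\zeta_C=*$.

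A vertex $i\in C$ is *armed* if its rank is at most $t$, $\zeta_C\ne *$, and

$$\xi_j=1\ \text{ for all }j\in T_i\cap W_C,\qquad \xi_j=0\ \text{ for all }j\in T_i\cap C .$$

Now generate $Z_1,\dots,Z_n$ in order, each by one of three rules.

- **Rule N.** If $i\notin W$, draw $Z_i$ from $K_i(\cdot\mid Z_{T_i})$. If $i\in W$, set $Z_i=v_i$ when $\xi_i=1$, and otherwise draw $Z_i$ from the distribution $\big(K_i(\cdot\mid Z_{T_i})-\rho\mathbb 1_{v_i}\big)/(1-\rho)$.
- **Rule A.** Set $Z_i=v_i$ when $\xi_i=1$, and $Z_i=(\zeta_C)_i$ when $\xi_i=0$.
- **Rule B.** Set $Z_i=v_i$.

Unarmed vertices use rule N. Armed vertices of rank less than $t$ use rule A, and armed vertices of rank $t$ use rule $\sigma$. Let $\mu_{t,\sigma}$ be the law of $Z$.

We claim that if $i\in C$ is armed and $\zeta_C=u$, then $Z$ agrees with $v^{C,u}$ on $T_i$. A vertex $j\in T_i\cap W_C$ has $\xi_j=1$, so $Z_j=v_j$ under each of the three rules. A vertex $j\in T_i\cap C$ is itself armed, because $T_j\subseteq T_i$. It has rank less than $t$ and $\xi_j=0$, so $Z_j=u_j$. This proves the claim.

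Condition on all the labels and on $(\xi_j,Z_j)_{j<i}$. These determine whether $i$ is armed, and $\xi_i$ is independent of them. Under rule N the conditional law of $Z_i$ is $K_i(\cdot\mid Z_{T_i})$, so $s_i(Z)$ has conditional mean zero. Let $r_i(u)$ be the value of $s_i$ at $v^{C,u}$ with the $i$th coordinate reset to $v_i$. By the claim, if $i$ is armed and $\zeta_C=u$, then the conditional mean of $s_i(Z)$ is

$$\begin{cases}0&\text{under rule N},\\ (1-\rho)\,s_i(v^{C,u})+\rho\, r_i(u)&\text{under rule A},\\ r_i(u)&\text{under rule B}.\end{cases}\tag{2}$$

The probability of the event $\{i\text{ is armed},\ \zeta_C=u\}$ does not depend on $\sigma$. When $i$ has rank $t$, it equals $\pi_C(u)\,\rho^m(1-\rho)^{t-1}$.

Define

$$\nu_t=\frac{\mu_{t,\mathrm A}-\rho\,\mu_{t,\mathrm B}-(1-\rho)\,\mu_{t,\mathrm N}}{\rho^m(1-\rho)^t}.$$

If the rank of $i$ is not $t$, then $s_i$ has the same mean under all three laws. The three coefficients sum to zero, so $\langle\nu_t,s_i\rangle=0$. If $i\in C$ has rank $t$, then eq. (2) gives

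$$\langle\nu_t,s_i\rangle=\sum_u\pi_C(u)\,s_i(v^{C,u}).$$

Hence $\nu=\sum_{t=1}^c\nu_t$ satisfies eq. (1). Moreover,

$$\|\nu\|_1\le\sum_{t=1}^c 2\rho^{-m}(1-\rho)^{-t}\le 2^{c+2}\rho^{-m}.$$

Finally, each $\mu_{t,\sigma}(z)$ is a finite sum, over coins and labels, of products of the probabilities specified above. This gives the assertion about rationality. □

## 3 UPPER BOUNDS ON THE CONDITION NUMBER

We first recall the structure of identifiable effects. For a model on $G$ and $B\subseteq V$, let

$$Q[B](z)=P(z_B\mid\mathbf{do}(z_{V\setminus B})).$$

This is the product of the mechanisms of the vertices in $B$, averaged over the latent variables. In particular, $Q[B]\ge P>0$ when $P\in\mathcal M$. Call $A\subseteq B$ *ancestral* in $G[B]$ if no vertex of $A$ has a parent in $B\setminus A$. In that case, summing $Q[B]$ over $z_{B\setminus A}$ gives $Q[A]$. Also, $Q[A\cup A']=Q[A]\,Q[A']$ whenever $A$ and $A'$ are disjoint and have no common latent parent.

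Let $D$ be the set of observed ancestors of $Y$ in $G[V\setminus X]$, including $Y$. Let $\mathcal V$ be the set of $v\in\Omega$ that agree with $\mathbf x$, with $\mathbf y$, and with some fixed assignment to $V\setminus(X\cup D)$.

**Fact 9** [Tian and Pearl, 2002, Tian, 2002, Huang and Valtorta, 2008]. *For a model with observed distribution $P\in\mathcal M$ and an identifiable query:*

1. *$P(z_i\mid z_1,\dots,z_{i-1})=P(z_i\mid z_{T_i})$ for all $i$, and $Q[C](z)=\prod_{i\in C}P(z_i\mid z_{T_i})$.*
2. *$\Psi(P)=\sum_{v\in\mathcal V}\prod_S Q[S](v)$, where $S$ ranges over the C-components of $G[D]$.*
3. *Each such $S$ is obtained from the C-component of $G$ containing it by a sequence of steps. Each step replaces the current set $B$ by an ancestral set of $G[B]$ or by a C-component of $G[B]$.*

Within one C-component, we need only the sum, product and quotient rules, in a form that keeps track of rationality.

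**Definition 10 (Weight).** Let $F$ be a rational function of variables $(q_u)$ that is defined and positive on the positive orthant. It has *weight at most $L$* if there are rational functions $\lambda_u^+,\lambda_u^-$, defined and non-negative on that orthant, with

$$\frac{\partial\log F}{\partial\log q_u}=\lambda_u^+-\lambda_u^-\qquad\text{and}\qquad\sum_u(\lambda_u^++\lambda_u^-)\le L .$$

A variable has weight at most $1$. Weights add under products and quotients. The weight of $F+F'$ is at most the larger of the two weights, since we can average the corresponding $\lambda^\pm$ with coefficients $F/(F+F')$ and $F'/(F+F')$. From now on, put

$$L=c\,3^{c-1}.$$

**Lemma 11.** *For each $v\in\mathcal V$ and each $C$, there is a function $F_{C,v}$ of $(q_u)_{u\in\Omega_C}$, of weight at most $L$, with the following property. For every model with $P\in\mathcal M$, its value at $q_u=Q[C](v^{C,u})$ is $Q[D\cap C](v)$.*

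*Proof.* We remove vertices one at a time, by the fixing operation of Richardson et al. [2023]. Hold the coordinates outside $C$ at $v$, so that each $Q[B]$ with $B\subseteq C$ is a table indexed by $u\in\Omega_C$.

For $j\in B$, let $E$ be the set of descendants of $j$ in $G[B]$, including $j$. Let $H$ be the C-component of $j$ in $G[B]$. Call $j$ *removable* if $E\cap H=\{j\}$. In that case put $A=B\setminus E$. Both $A$ and $A\cup\{j\}$ are ancestral in $G[B]$, and $H\subseteq A\cup\{j\}$. Therefore

$$\frac{Q[B\setminus\{j\}]}{Q[B]}=\frac{Q[H\setminus\{j\}]}{Q[H]}=\frac{Q[A]}{Q[A\cup\{j\}]}=\frac{\sum_{u_E}Q[B]}{\sum_{u_{E\setminus\{j\}}}Q[B]} .$$

So removing a removable vertex at most triples the weight of the entries of the table.

Suppose $B'\subsetneq B$ is ancestral in $G[B]$ or is a C-component of $G[B]$. The last vertex $j$ of $B\setminus B'$ has all its proper descendants in $B'$. In the first case it therefore has none, and in the second case none lies in its own C-component. Thus $j$ is removable, and $B'$ keeps its property in $G[B\setminus\{j\}]$.

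By item 3 of Fact 9, each C-component $S\subseteq C$ of $G[D]$ is therefore reached from $C$ by at most $c-1$ removals. This expresses $Q[S](v)$ with weight at most $3^{c-1}$. There are at most $c$ such sets $S$, and we let $F_{C,v}$ be the product of their expressions. □

**The Corrected Expression** We now prove the main theorem.

*Proof of Theorem 3.* For an arbitrary input $R\in\Delta^\circ$, define

$$R_i(z)=R(z_i\mid z_{T_i}),\qquad \bar R(z)=\prod_{i\in V}R_i(z),\qquad q^{C,v}_u(R)=\prod_{i\in C}R_i(v^{C,u}),$$

and let $g_v(R)=\prod_C F_{C,v}(q^{C,v}(R))$. By Fact 9 and Lemma 11,

$$\bar P=P\quad\text{and}\quad\Psi(P)=\sum_{v\in\mathcal V}g_v(P)\qquad\text{for all }P\in\mathcal M.\tag{3}$$

We need a rational substitute for the overlap. Let $p_1(R),\dots,p_M(R)$ list the number $1/2$ and the probabilities $R(v_j\mid z_{T_j})$, with $j$, $z$ and $v$ as in Definition 2. Their minimum $p_{\min}(R)$ equals $\alpha(R)$ when $R\in\mathcal M$. Put $N=(m+1)M$ and

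$$\rho(R)=M^{-1/N}\,\frac{\sum_k p_k^{1-N}}{\sum_k p_k^{-N}},\qquad\theta(R)=\frac{n}{n+\rho(R)^{-m}} .$$

The quotient of sums is a weighted average of the $p_k$, so it is at least $p_{\min}$. By Hölder's inequality, it is at most $M^{1/N}(\sum_kp_k^{-N})^{-1/N}\le M^{1/N}p_{\min}$. Since $M^{m/N}\le M^{1/M}\le 2$, we get

$$0<\rho\le p_{\min}\qquad\text{and}\qquad\rho^{-m}\le2\,p_{\min}^{-m}.\tag{4}$$

Fix $v\in\mathcal V$. Let $\lambda^\pm_{C,u}$ be the functions of Definition 10 for $F_{C,v}$, evaluated at $q^{C,v}(R)$, and put $\pi^\pm_C(u)=\lambda^\pm_{C,u}/L$. By eq. (4), Lemma 8 applies to the kernels $K=(R_i)$. Define

$$\nu_{v,R}=L\big(\nu(K,\pi^+,\rho)-\nu(K,\pi^-,\rho)\big),\qquad\text{so that}\qquad\|\nu_{v,R}\|_1\le2^{c+3}L\rho^{-m}.\tag{5}$$

We use this vector to measure the failure of $R$ to factorize:

$$e_v(R)=\theta(R)\sum_{z\in\Omega}\nu_{v,R}(z)\left(\frac{R(z)}{\bar R(z)}-1\right).\tag{6}$$

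Our expression is

$$f(R)=\sum_{v\in\mathcal V}g_v(R)\,\big(1+e_v(R)+e_v(R)^2\big).\tag{7}$$

All of its ingredients are rational functions defined on $\Delta^\circ$. The square term only serves to keep every summand positive. By eq. (3), each $e_v$ vanishes on $\mathcal M$, and $f$ is an **ID** expression.

Fix $P\in\mathcal M$ and $a$ with $\mathbb E_P[a]=0$ and $\|a\|_\infty\le1$. All quantities below are evaluated at $P$. Put

$$s_i(z)=\partial_a\log R_i(z)=\mathbb E_P[a\mid z_{T_i},z_i]-\mathbb E_P[a\mid z_{T_i}].$$

This family is centered for the kernels $(P_i)$, and $|s_i|\le2$. The chain rule gives

$$\ell_v:=\partial_a\log g_v=\sum_C\sum_{u\in\Omega_C}(\lambda^+_{C,u}-\lambda^-_{C,u})\sum_{i\in C}s_i(v^{C,u}).$$

It follows that $|\ell_v|\le2nL$. By eq. (1), it also follows that $\ell_v=\langle\nu_{v,P},\sum_is_i\rangle$.

The bracket in eq. (6) vanishes at $P$, so the derivatives of $\theta$ and $\nu_{v,R}$ make no contribution to $\partial_ae_v$. Hence

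$$\partial_ae_v=\theta\Big\langle\nu_{v,P},\,a-\sum_is_i\Big\rangle=\theta\,\langle\nu_{v,P},a\rangle-\theta\,\ell_v .$$

The logarithmic derivative of the summand indexed by $v$ in eq. (7) is therefore

$$(1-\theta)\,\ell_v+\theta\,\langle\nu_{v,P},a\rangle .$$

By eqs. (4) and (5), its absolute value is at most

$$(1-\theta)\,2nL+\theta\,2^{c+3}L\rho^{-m}=(2+2^{c+3})L\,\frac{n\rho^{-m}}{n+\rho^{-m}}\le2(2+2^{c+3})L\min\{n,\alpha(P)^{-m}\}.$$

The logarithmic derivative of $f$ is a convex combination of those of its summands. Since $2(2+2^{c+3})L\le18\cdot2^c\cdot c\,3^{c-1}=c\,6^{c+1}$, the theorem follows. □

### 3.1 PERTURBATIONS OF ARBITRARY SIZE

*Proof of Theorem 6.* We first compare two distributions $P,P'\in\mathcal M_\alpha$. Let $\varepsilon=\operatorname{dist}(P,P')$ and $s_i=\log(P'_i/P_i)$. Then $|s_i|\le2\varepsilon$. Also $\sum_is_i=\log(P'/P)$, which has sup norm $\varepsilon$.

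Fix $i$ and $z_{T_i}$. By non-negativity of relative entropy, the mean of $s_i$ is at most $0$ under $P(\cdot\mid z_{T_i})$ and at least $0$ under $P'(\cdot\mid z_{T_i})$. So it is exactly $0$ under some convex combination $K_i(\cdot\mid z_{T_i})$ of the two. The family $(s_i)$ is then $K$-centered. For every $v\in\mathcal V$, the kernels $K$ satisfy the hypothesis of Lemma 8 with $\rho=\alpha$.

Fix $v\in\mathcal V$, and put

$$\beta_C(u)=\sum_{i\in C}s_i(v^{C,u})=\log\frac{q_u^{C,v}(P')}{q_u^{C,v}(P)} .$$

Choose $u_C$ maximizing $|\beta_C|$. Apply Lemma 8 with $\pi_C$ equal to the point mass at $u_C$ when $\beta_C(u_C)\ge0$, and to zero otherwise. Apply it again with the two cases exchanged. Together with $|s_i|\le 2\varepsilon$, this gives

$$\sum_C\|\beta_C\|_\infty\le\min\{2n,\ 2^{c+3}\alpha^{-m}\}\,\varepsilon .$$

By Definition 10, $\log F_{C,v}$ is $L$-Lipschitz in $(\log q_u)$ for the sup norm. So $|\log g_v(P')-\log g_v(P)|\le\Lambda\varepsilon$ for every $v$, and eq. (3) yields

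$$|\log\Psi(P')-\log\Psi(P)|\le\Lambda\operatorname{dist}(P,P').\tag{8}$$

Now use the extension of McShane [1934]:

$$\widehat\Psi(R)=\inf_{P'\in\mathcal M_\alpha}\Psi(P')\,e^{\Lambda\operatorname{dist}(P',R)} .$$

Taking $P'=P$ gives the required upper bound on $\widehat\Psi(R)$. The lower bound follows from eq. (8) and the triangle inequality. □

## 4 CONDITION NUMBER LOWER BOUNDS

All **ID** expressions agree on $\mathcal M$, so a perturbation that stays in $\mathcal M$ gives a lower bound for all of them. Let $G_{k,m}$ be the graph on $\{1,\dots,k\}$ with no latent vertices and with an edge $j\to i$ whenever $i-m\le j<i$. Let $X$ and $Y$ partition its vertices, and let $v$ be the queried assignment. Then

$$\Psi(P)=\prod_{i\in Y}P(v_i\mid v_1,\dots,v_{i-1}).\tag{9}$$

**Lemma 12.** *In this setting, let $P\in\mathcal M$, and let $b:\Omega\to[-1,1]$ depend only on the coordinates $i$ with $k-m<i\le k$. Put $h_i=\mathbb E_P[b\mid v_1,\dots,v_i]$. Then every **ID** expression $f$ satisfies*

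$$\kappa(f,P)\ge\frac12\Big|\sum_{i\in Y}(h_i-h_{i-1})\Big| .$$

*The same holds if isolated vertices outside $X\cup Y$ are added to the graph.*

*Proof.* Put $a=(b-h_0)/2$ and $a_i(z)=\mathbb E_P[a\mid z_1,\dots,z_i]$. By the Markov property, $a_i$ depends only on the last $m$ of $z_1,\dots,z_i$. The distribution $P_\varepsilon=P\cdot(1+\varepsilon a)$ satisfies

$$P_\varepsilon(z_i\mid z_1,\dots,z_{i-1})=P(z_i\mid z_1,\dots,z_{i-1})\,\frac{1+\varepsilon a_i(z)}{1+\varepsilon a_{i-1}(z)} .$$

The right side depends only on vertex $i$ and its parents. So $P_\varepsilon\in\mathcal M$ for small $\varepsilon$, and $f(P_\varepsilon)=\Psi(P_\varepsilon)$. Differentiating eq. (9) gives $\partial_a\log f=\frac12\sum_{i\in Y}(h_i-h_{i-1})$. Isolated vertices are unaffected by the perturbation. □

*Proof of Theorem 4.* We build a chain that remembers a sign until it is erased $m$ times in a row. Let $k=\min\{n,\lceil\alpha^{-m}/4\rceil\}$, so that

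$$k\ge\tfrac14\min\{n,\alpha^{-m}\}\qquad\text{and}\qquad(k-1)\,\alpha^m\le\tfrac14 .$$

Take $G_{k,m}$ with values in $\{-1,0,1\}$, and add $n-k$ isolated uniform vertices. Let $Y$ and $X$ be the odd and even vertices of $G_{k,m}$, respectively, with all queried values $0$.

For $1\le i\le k+1$, let $\tau_i$ be the most recent non-zero value among the (at most $m$) positions $j$ with $i-m\le j<i$. If there is none, let $\tau_i=(-1)^i$. Given the past, let

$$V_i=\begin{cases}0&\text{with probability }\alpha,\\ \tau_i&\text{with probability }1-\alpha-\omega,\\ -\tau_i&\text{with probability }\omega.\end{cases}$$

For small $\omega>0$, this defines $P\in\mathcal M$ with $\alpha(P)\ge\alpha$. We apply Lemma 12 with $b=\tau_{k+1}$. The numbers $h_i$ are polynomials in $\omega$, so we first estimate them at $\omega=0$.

Suppose that $V_1=\dots=V_{i-1}=0$ and $V_i=(-1)^i$. Unless $m$ consecutive zeros occur after position $i$, all later $\tau_j$ equal $(-1)^i$. Such a run has probability at most $(k-1)\alpha^m\le1/4$. Therefore

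$$J_i:=(-1)^i\,\mathbb E\big[b\mid V_1=\dots=V_{i-1}=0,\ V_i=(-1)^i\big]\ge\tfrac12 .$$

Put $H_i=(-1)^{i+1}h_i$, so that $|H_i|\le1$ and $H_k=1$. Conditioning on $V_i$ gives

$$H_{i-1}=-\alpha H_i+(1-\alpha)J_i\ge-\tfrac14 .$$

Thus $H_i\ge-1/4$ for all $i$. For odd $i$, we get

$$h_i-h_{i-1}=H_i+H_{i-1}=(1-\alpha)(H_i+J_i)\ge\tfrac18 .$$

So the bound in Lemma 12 tends, as $\omega\downarrow0$, to a limit of at least $k/32\ge\frac1{128}\min\{n,\alpha^{-m}\}$. Any sufficiently small $\omega>0$ proves the theorem. □

**Remark 13.** This example uses small probabilities for values that are not queried. Exponential dependence on $m$ persists when all conditional probabilities are at least $\alpha$.

Let $m$ be odd, suppose that $r=\lfloor(4\alpha)^{-(m+1)/2}/(4m)\rfloor\ge1$, and take $G_{k,m}$ with $k=2mr$ and values $\pm1$. The first $m$ variables are uniform. Each later one is the majority of its parents, flipped independently with probability $\alpha$. Let $v$ consist of constant blocks of length $m$ with signs $-,+,\dots,-,+$. Let $Y$ be the union of the positive blocks, and let $b$ be the majority of the last $m$ variables.

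After a constant block, the majority keeps its sign unless some $m$ consecutive positions contain at least $(m+1)/2$ later flips. This has probability at most $k\,2^m\alpha^{(m+1)/2}\le1/4$. Hence $h_i\le-1/2$ at the end of each negative block, and $h_i\ge1/2$ at the end of each positive block. Lemma 12 gives $\kappa(f,P)\ge r/2$ for every **ID** expression $f$.

### 4.1 THE ID ALGORITHM AND LOW-ORDER MARGINALS

*Proof of Proposition 5.* We use the line numbers of the algorithm of Shpitser and Pearl [2006], as reproduced by Gordon et al. [2021]. Line 4 makes one call for each even $i$. Line 2 restricts that call to the ancestors $1,\dots,i$, and line 6 returns $R(v_i\mid v_1,\dots,v_{i-1})$ on input $R$. So the output $f$ is the right side of eq. (9).

Let $b(z)=(-1)^{\ell}$, where $\ell$ is the length of the initial run of $+1$'s in $z$. Put $h_i=\mathbb E_P[b\mid v_1,\dots,v_i]$ and $a=(b-h_0)/2$. Direct differentiation gives $\partial_a\log f=\frac12\sum_{i\in Y}(h_i-h_{i-1})$. Now

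$$h_n=1\qquad\text{and}\qquad h_{i-1}=\tfrac12h_i+\tfrac12(-1)^{i-1}.$$

For even $i$, this shows that $h_i\ge0$ and $h_i-h_{i-1}=(h_i+1)/2\ge1/2$. Part 1 follows.

For part 2, the chain rule gives $\partial_a\log f=\mathbb E_P[\delta a]$, where $\delta$ is a multilinear polynomial of degree at most $r$ on $\{\pm1\}^n$. By Corollary 10 of Gordon et al. [2021], $\kappa(f,P)=\mathbb E_P|\delta-\gamma|$ for a median $\gamma$ of $\delta$.

The distribution $P\cdot(1+\varepsilon z_i)$ lies in $\mathcal M$. Its value of $\Psi$ is $(1+\varepsilon)\Psi(P)$ if $i\in Y$, and $\Psi(P)$ otherwise. So the degree-one part of $\delta$ is $S=\sum_{i\in Y}z_i$.

For $t\in[-1,1]$, the value $\delta(tz)$ is the mean of $\delta$ after each coordinate of $z$ is flipped independently with probability $(1-t)/2$. This operation preserves the uniform distribution. Hence the polynomial

$$p(t)=\mathbb E_P\big[\operatorname{sgn}(S)\,(\delta(tz)-\gamma)\big]$$

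has degree at most $r$ and satisfies $|p|\le\kappa(f,P)$ on $[-1,1]$. Bernstein's inequality, $|p'(0)|\le r\max_{[-1,1]}|p|$, gives $\mathbb E|S|=p'(0)\le r\,\kappa(f,P)$. Finally, Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb E S^2)^{3/2}}{(\mathbb E S^4)^{1/2}}\ge\sqrt{|Y|/3}=\sqrt{n/6}.\qquad\square$$

## 5 CHOOSING AMONG EQUIVALENT EXPRESSIONS

In this section we prove Theorem 7. We use two known results about the set $\mathcal N$ of strictly positive distributions in the nested Markov model of $G$.

**Fact 14.**

1. [Evans and Richardson, 2019] *There are an open set $O\subseteq\mathbb R^k$ and a polynomial map $\phi:\mathbb R^k\to\mathbb R^\Omega$ that maps $O$ bijectively onto $\mathcal N$. Its inverse is a rational map $\psi$ defined at every point of $\mathcal N$.*
2. [Evans, 2018] *$\mathcal M\subseteq\mathcal N$, and every polynomial that vanishes on $\mathcal M$ vanishes on $\mathcal N$.*

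The set $\mathcal M$ is not compact, and this is the obstacle to part 2 of the theorem. We get around it by showing that the relevant $\ell_1$ minimization problems, once normalized, form a compact family with an approximate polynomial solution.

**Lemma 15.** *Let $\mathcal K$ be the set of pairs $(H,B)$ of orthogonal projections of $\mathbb R^\Omega$ such that $B$ has rank one and $HB=0$. For every $\eta>0$, there is a matrix-valued polynomial $A(H,B)$ such that, for all $(H,B)\in\mathcal K$ and all $b\in\operatorname{im}B$,*

$$\|b+HA(H,B)\,b\|_1\le(1+\eta)\min_{x\in\operatorname{im}H}\|b+x\|_1 .$$

*Proof.* By homogeneity, we may take $\|b\|_2=1$. The function $\Phi(H,B,A)=\|b+HAb\|_1$ does not depend on the sign of $b$. It is continuous, and it is convex and uniformly Lipschitz in $A$.

Let $\Phi^*(H,B)=\min_{x\in\operatorname{im}H}\|b+x\|_1$. Since $b\perp\operatorname{im}H$, we have $\Phi^*\ge1$. A minimizer $x$ satisfies $\|x\|_1\le2\|b\|_1\le2\sqrt{|\Omega|}$, and $x=HAb$ for $A=xb^\top$. So $\Phi^*$ is the minimum of $\Phi$ over a fixed compact set of matrices $A$, and is therefore continuous.

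A matrix that is optimal at one point of $\mathcal K$ thus satisfies $\Phi<(1+\eta/2)\Phi^*$ on a neighborhood of that point. The set $\mathcal K$ is compact. A partition of unity, together with convexity in $A$, gives a continuous map $A_0$ with

$$\Phi(H,B,A_0(H,B))\le(1+\eta/2)\,\Phi^*(H,B)\qquad\text{on }\mathcal K .$$

By the Stone–Weierstrass theorem, $A_0$ is a uniform limit of polynomials. As $\Phi^*\ge1$, any sufficiently close polynomial has the required property. □

*Proof of Theorem 7.* Define the rational maps

$$\Pi=\phi\circ\psi,\qquad J(R)=\operatorname{diag}(R)^{-1}\,D\phi(\psi(R)),\qquad d(R)=\operatorname{diag}(R)\,\nabla(\log f_0)(R).$$

Fix $P\in\mathcal M$, and write $d=d(P)$. Since $\psi\circ\phi$ is the identity on $O$, the matrix $J(P)$ has full column rank. Its column space $\mathcal T_P$ consists of the vectors $a$ for which $\operatorname{diag}(P)\,a$ is tangent to $\mathcal N$. In particular, these vectors have $\mathbb E_P[a]=0$, and $\mathcal T_P^\perp=\operatorname{diag}(P)\,\Gamma_P$. By linear programming duality,

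$$\kappa^*(P)=\min_{w\in\mathcal T_P^\perp}\|d+w\|_1=\max\{\langle d,a\rangle:a\in\mathcal T_P,\ \|a\|_\infty\le1\}.\tag{10}$$

Let $f$ be any **ID** expression. After clearing denominators, item 2 of Fact 14 shows that $f=f_0$ on a neighborhood of $P$ in $\mathcal N$. Hence $\partial_a\log f=\langle d,a\rangle$ for all $a\in\mathcal T_P$, and eq. (10) gives $\kappa(f,P)\ge\kappa^*(P)$.

Conversely, let $w(R)\in\mathbb R^\Omega$ be any rational map defined on $\mathcal M$. Since $\Pi$ fixes $\mathcal M$ pointwise,

$$f_w(R)=f_0(R)\left(1+\sum_{z\in\Omega}w_z(R)\left(1-\frac{\Pi(R)(z)}{R(z)}\right)\right)$$

is an **ID** expression. For any $a$, the derivative $\partial_a$ of the vector $1-\Pi(R)/R$ is $a-a'$, where

$$a'=J(P)\,D\psi(P)\operatorname{diag}(P)\,a\in\mathcal T_P .$$

If $w(P)\in\mathcal T_P^\perp$, it follows that $\partial_a\log f_w=\langle d+w(P),a\rangle$, and so

$$\kappa(f_w,P)\le\|d+w(P)\|_1.\tag{11}$$

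Taking $w$ to be constant, equal to a minimizer in eq. (10), proves part 1.

For part 2, define the rational maps

$$H=I-J(J^\top J)^{-1}J^\top,\qquad b=(I-H)\,d,\qquad B=\frac{bb^\top}{b^\top b}.$$

At each $P\in\mathcal M$, the matrix $H$ is the orthogonal projection onto $\mathcal T_P^\perp$.

We check that $b(P)\ne0$. Choose a model for $P$ and a vertex $j\in Y$. Modify the mechanism of $j$ so that, with probability $\varepsilon\in[0,1)$, it outputs a fixed value other than $y_j$. This gives a line segment $P_\varepsilon$ in $\mathcal M$ with $\Psi(P_\varepsilon)=(1-\varepsilon)\Psi(P)$. Its direction is tangent to $\mathcal N$, so $\langle d,a\rangle=-1$ for some $a\in\mathcal T_P$. Thus $b(P)\ne0$, and $(H,B)\in\mathcal K$ throughout $\mathcal M$.

With $A$ from Lemma 15, put $w=-Hd+HA(H,B)\,b$. This is a rational map defined on $\mathcal M$, with $w(P)\in\mathcal T_P^\perp$ for every $P\in\mathcal M$, and $d+w=b+HA(H,B)\,b$. Since $d-b\in\mathcal T_P^\perp$, Lemma 15 and eqs. (10) and (11) give $\kappa(f_w,P)\le(1+\eta)\,\kappa^*(P)$ for every $P\in\mathcal M$. □

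## 6 CONCLUSION

With bounded C-components, bounded in-degree and overlap, causal identification need magnify relative errors only by a constant factor, whatever the size of the system. For fixed $c$, the optimal worst-case factor is $\Theta(\min\{n,\alpha^{-m}\})$. Attaining it requires an expression that uses the constraints of the model to correct its input.

This has a cost. The expression in eq. (7) reads the whole joint table, and Proposition 5 shows that marginals of order $\Omega(\sqrt n)$ cannot be avoided if the condition number is to stay bounded. Our results therefore concern entrywise relative errors, such as rounding errors, and do not give sample complexity bounds.

Several questions remain open. One is the exact trade-off between the condition number and the order of the marginals used. Another is the correct exponent of $1/\alpha$ when all conditional probabilities are at least $\alpha$: for odd $m$, Theorem 3 and Remark 13 place it between $(m+1)/2$ and $m$. Finally, Theorem 7 gives no bound on the length of a nearly optimal expression, and it would be useful to know when a short one exists.
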